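# THE COUNTING BOUND IN QUERY AUDITING: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database that answers SUM queries must limit what the answers reveal about each individual. The main theorem of Motgi's thesis *Query Auditing Against Partial Disclosure* (Theorem 4 there) bounds the disclosure caused by a query in terms of a count of disjoint independent subsets. That theorem cannot be proved at full strength, because it is false. We give a counterexample with 101 independent standard normal data points and four queries. On larger data sets of this kind, the auditing algorithm built on the theorem can permit arbitrarily large disclosure.

We then prove a corrected bound, in which the subsets are weighted, for independent continuous data with finite variances and finite positive entropies. For i.i.d. normal data the proof is one application of the Pythagorean theorem. In general it uses the entropy power inequality once. We recover the original formula under an explicit extra hypothesis, and also without that hypothesis after replacing one term. For standard normal data the replacement is asymptotically optimal as a function of subset size.

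## CHAPTER 1. INTRODUCTION

A statistical database releases aggregates of private values while trying to hide the values themselves. An online auditor looks at each new query, together with those already answered, and decides whether to answer it. Protection against *partial* disclosure requires the auditor to bound how much the answer would reveal about any one value.

ENTROPY-AUDITING [1] obtains such a bound for SUM queries by counting. A set of data points is called independent if it can change the new answer while all earlier answers stay fixed. Theorem 4 of [1], which we call the *Counting Bound*, asserts that many disjoint independent subsets force the disclosure to be small.

The Counting Bound is false, so we do not prove it as stated. Our results are as follows.

- **Failure.** The bound fails for i.i.d. standard normal data, the distribution used in the experiments of [1]. This is so whether its history term is the true past disclosure or the algorithm's running total (Theorem 1). With a fixed scanning order, the algorithm can be led to permit arbitrarily large disclosure (Theorem 2).
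- **Correction.** For independent continuous data with finite variances and finite positive entropies, a bound with weighted subsets holds (Theorem 3). It gives the original formula whenever each subset retains enough conditional entropy (Corollary 1).
- **A combinatorial form.** For the same data, the original formula always holds once its history term is replaced by an explicit function of the subset size and the prior. For standard normal data this function is asymptotically optimal (Theorem 4).

The main idea is that a count records only that a subset can move the answer, and not how far. Once the distance is recorded, the proof becomes short. For i.i.d. normal data, the setting of Appendix B of [1], it needs neither minimal subsets nor the entropy power inequality. We use none of the lemmas or theorems of [1].

Chapter 2 reviews earlier work, and Chapter 3 fixes the model. Chapter 4 presents the counterexamples and Chapter 5 the corrected bounds. Final remarks are in Chapter 6, and the longer proofs are in the appendices.

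## CHAPTER 2. RELATED WORK

### 2.1. Query Auditing

Chin and Ozsoyoglu [2] audit SUM queries against exact disclosure by linear algebra. Kenthapadi et al. [3] and Nabar et al. [4] treat partial disclosure by comparing prior and posterior probabilities.

The closest work is [1]. From it we take the disclosure measure, the independent subsets, the reduction to a lower bound on $H(q\mid Q,x_i)$, and the idea of applying the entropy power inequality to the subsets. We know of no other proof of its Theorem 4 and of no earlier correction. Zhang and Zhao [5] give a related information-theoretic treatment of OLAP queries. We have not examined their bounds and make no claim about them.

### 2.2. Entropy of Sums

Baccarini et al. [6] compute the entropy loss caused by one sum or by two overlapping sums. The entropy power inequality is due to Shannon and Stam [7]. Its conditional form is also known (see [8], equation (9)), and our short derivation of it is the standard one.

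### 2.3. Ill-Conditioned 0/1 Matrices

Graham and Sloane [9] studied 0/1 matrices whose inverses have large entries. The triangular Fibonacci pattern that we use is known; see [9, 10]. Alon and Vũ [11] determined the extremal growth rate. Our addition is to replace the columns by blocks of data points, with sizes chosen so that the auditor's count is always as large as possible.

## CHAPTER 3. PRELIMINARIES

### 3.1. Problem Specification

The data points $X=\{x_1,\dots,x_n\}$ are independent real random variables with densities, finite variances, and finite positive differential entropies. Logarithms are natural, and $h=\min_i H(x_i)$. In the *normal model* the points are i.i.d. normal.

The history is $Q=Ax$, where $A$ is a 0/1 matrix with $t$ rows. The new query is $q=c\cdot x$, where $c$ is a 0/1 vector with $|q|$ ones. A subscript $B$ restricts a vector, or the columns of a matrix, to $B\subseteq X$.

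**Definition 1.** A *witness* for $B$ is a vector $u$ supported on $B$ with $Au=0$ and $c\cdot u=1$. The set $B$ is an *independent subset* if it has a witness.

This is Definition 5 of [1]: a witness is the rescaled difference of the two value assignments there. We read its misprinted condition C3 as the surrounding text explains it, namely that earlier answers are preserved.

### 3.2. Disclosure Measure

As in [1], let
$$l_p(Q)=\max_i\frac{I(x_i;Q)}{H(x_i)},\qquad l_p(q\mid Q)=l_p(Q\cup\{q\})-l_p(Q).$$
We assume that $l_p(Q)$ is finite, so that the difference is defined.

In the normal model, let $P$ be the orthogonal projection onto the kernel of a matrix $C$. Knowing $Cx$ amounts to knowing $x-Px$, which is independent of $Px$. Hence, whenever $Pb\neq0$,
$$H(b\cdot x\mid Cx)=h+\ln\|Pb\|. \tag{1}$$

In the general model, any linearly independent family of linear forms in $x$ has a joint density and finite entropy. To see this, complete the family to an invertible map of $x$. The total entropy is finite and is at most the sum of the entropies of the two parts, each of which is bounded above because variances are finite. Thus a linear form has finite conditional entropy given any forms that do not span it.

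### 3.3. Problem Statement

**Counting Bound** (claimed in [1], Theorem 4). *If $B_1,\dots,B_k$ are disjoint independent subsets, $k\ge2$, then*
$$l_p(q\mid Q)\le\max_i\frac{H(q)-\ln\sqrt{k-1}}{H(x_i)}-(1-\lambda) \tag{2}$$
*with $\lambda=l_{\max}(Q)$.*

Here $l_{\max}(Q)$ is meant to be an upper bound on $l_p(Q)$. On SUM queries, ENTROPY-AUDITING maintains it as a running total. The total starts at 0, and each answered query adds the right side of (2). A query is answered if the new total would be below a threshold $l_0$.

The algorithm finds $k$ greedily ([1], Section 6.1). It scans the unused points and deletes each one whose removal leaves an independent subset. It sets the resulting minimal subset aside and repeats.

For standard normal data, $H(q)=h+\ln\sqrt{|q|}$. With $\Lambda=2h\lambda$, inequality (2) and the update of the total become
$$2h\,l_p(q\mid Q)\le\ln\frac{|q|}{k-1}+\Lambda,\qquad \Lambda\leftarrow2\Lambda+\ln\frac{|q|}{k-1}. \tag{3}$$

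## CHAPTER 4. FAILURE OF THE COUNTING BOUND

### 4.1. Queries on Blocks

All our examples use standard normal data, consisting of a point $x_0$ and disjoint blocks $Y_1,\dots,Y_T$ of sizes $m_a\ge2$. Let $y_a$ be the sum of block $Y_a$. Given an invertible $T\times T$ matrix $M$ with 0/1 entries, put
$$q_1=x_0+(My)_1,\qquad q_j=(My)_j\quad(2\le j\le T),$$
$$z=M^{-1}e_1,\qquad E=\sum_a z_a^2/m_a.$$
The history is $Q=\{q_2,\dots,q_T\}$, and the new query is $q_1$.

**Lemma 1.** *We have $I(x_0;Q)=0$ and*
$$I(x_0;Q,q_1)=\tfrac12\ln(1+E),\qquad I(x_i;Q)=-\tfrac12\ln\Big(1-\frac1{m_a}+\frac{z_a^2}{m_a^2E}\Big)\quad(x_i\in Y_a).$$
*In particular, $2h\,l_p(Q)\le\ln2$.*

The proof is in Appendix A. Intuitively, the history lets the block sums move only along $z$. If $z$ has large entries, then $(My)_1$ is almost known and no longer masks $x_0$. Each individual point is meanwhile still hidden inside its block.

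### 4.2. A Counterexample with Four Queries

**Theorem 1.** *There are 101 i.i.d. standard normal data points, a history $Q$ of three SUM queries, a SUM query $q$, and 21 disjoint independent subsets for which (2) is false with $\lambda=l_p(Q)$. It remains false when $\lambda$ is the larger running total of ENTROPY-AUDITING, with the points scanned in a fixed order.*

*Proof.* Take block sizes $20,20,20,40$, and issue the queries of Table 4.1 from top to bottom. Each row lists disjoint independent subsets relative to the queries above it. A subset has one point in each block named, and its witness is shown in parentheses.

Table 4.1: The counterexample

| Query | Independent subsets | $k$ (equal to the query size) |
|---|---|---|
| $q_4=y_1+y_3+y_4$ | 80 singletons | 80 |
| $q_3=y_2+y_3$ | 20 from $Y_3,Y_4$ $(1,-1)$; 20 singletons in $Y_2$ | 40 |
| $q_2=y_1+y_2$ | 20 from $Y_2,Y_3,Y_4$ $(1,-1,1)$; 20 from $Y_1,Y_4$ $(1,-1)$ | 40 |
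| $q_1=x_0+y_1$ | 20 from $Y_1,Y_2,Y_3,Y_4$ $(1,-1,1,-2)$; $\{x_0\}$ | 21 |

The greedy search finds these families when it scans in the order $x_0,Y_1,\dots,Y_4$. Each round keeps the last unused point of the query, together with the points of later blocks needed to compensate for it.

Here $z=(1,-1,1,-2)$ and $E=1/4$. By Lemma 1,
$$2h\,l_p(Q)=\ln\tfrac{25}{24},\qquad 2h\,l_p(q_1\mid Q)\ge\ln\tfrac54-\ln\tfrac{25}{24}=\ln\tfrac65.$$
By (3), the running total after three queries satisfies $e^\Lambda=(80/79)^4(40/39)^3$. Bernoulli's inequality gives
$$\tfrac{25}{24}<e^\Lambda\le\tfrac{20}{19}\cdot\tfrac{40}{37}=\tfrac{800}{703}.$$
For either choice of $\lambda$, the right side of the inequality in (3) is therefore at most
$$\ln\big(\tfrac{21}{20}\cdot\tfrac{800}{703}\big)=\ln\tfrac{840}{703}<\ln\tfrac65.\qquad∎$$

The example locates the error, which is in inequality (18) of [1]. That step applies the entropy power inequality to the parts of $q$ lying in the sets $B_j$, and credits each part with entropy at least $(1-l_{\max})h$. Given only $Q$, however, the parts are not independent. Conditioning further, so that they are, leaves part $j$ with entropy $H(q\mid Q,X\setminus B_j)$. For the four-point subsets above this equals $h-\frac12\ln7$ by (1), whereas $(1-l_{\max})h>h-\frac12\ln\frac87$.

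### 4.3. Unbounded Disclosure

**Theorem 2.** *For every $l_0>0$ and every $N$, there is a sequence of SUM queries on i.i.d. standard normal data with the following property. ENTROPY-AUDITING, scanning the points in a fixed order, answers every query, and the final disclosure $l_p$ exceeds $N$.*

The proof is in Appendix B. The running total roughly doubles with each query. A Fibonacci pattern of queries multiplies $z_a^2$ by about $2.618$ at each step, and so outruns it.

## CHAPTER 5. CORRECTED BOUNDS FOR SUM AUDITING

### 5.1. Weighting the Independent Subsets

**Definition 2.** The *weight* of an independent subset $B$ is
$$w(B)=\exp\big(2H(q\mid Q,X\setminus B)-2h\big).$$

In the normal model, (1) shows that $w(B)=1/\|u\|^2$, where $u$ is the shortest witness for $B$. The key fact is that the weights of disjoint subsets add.

**Lemma 2.** *Let $B_j$, $j\in J$, be a nonempty family of disjoint independent subsets, none of which contains $x_i$. Then*
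$$H(q\mid Q,x_i)\ge h+\tfrac12\ln\sum_{j\in J}w(B_j).$$

*Proof in the normal model.* Let $P$ project onto $K=\{u:Au=0,\ u_i=0\}$. Let $P_j$ project onto $K_j=\{u:Au=0,\ u\text{ supported on }B_j\}$. The $K_j$ are subspaces of $K$, and they are mutually orthogonal because their supports are disjoint. By the Pythagorean theorem,
$$\|Pc\|^2\ge\sum_{j\in J}\|P_jc\|^2.$$
By (1), the left side is $\exp(2H(q\mid Q,x_i)-2h)$, and the terms on the right are the weights. ∎

Appendix C proves the lemma in the general model.

**Theorem 3.** *In the model of Section 3.1, let $B_1,\dots,B_k$ be disjoint independent subsets, $k\ge2$. Put $\kappa=\sum_jw(B_j)-\max_jw(B_j)$. Then*
$$l_p(q\mid Q)\le\frac{H(q\mid Q)-\ln\sqrt\kappa}{h}-1. \tag{4}$$

*Proof.* Each $x_i$ lies in at most one $B_j$. Applying Lemma 2 to the others gives
$$0\le I(x_i;q\mid Q)=H(q\mid Q)-H(q\mid Q,x_i)\le\Delta,$$
where $\Delta=H(q\mid Q)-h-\ln\sqrt\kappa$. By the chain rule, $I(x_i;Q,q)/H(x_i)\le l_p(Q)+\Delta/h$. Take the maximum over $i$. ∎

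**Corollary 1.** *In the same setting, if $H(q\mid Q,X\setminus B_j)\ge(1-\lambda)h$ for every $j$, then (2) holds with this $\lambda$.*

*Proof.* The hypothesis gives $\kappa\ge(k-1)e^{-2h\lambda}$. Substitute this in (4), and use $H(q\mid Q)\le H(q)$ and the fact that $h$ is one of the $H(x_i)$. ∎

With $\lambda=l_{\max}(Q)$, this is the Counting Bound word for word, under the hypothesis that its original argument lacks.

Equality holds in (4) for normal data, an empty history, and the $|q|$ singletons of $q$. For i.i.d. data with any density in our model, that same case of (4) reads
$$H(x_1+\dots+x_{k-1})\ge h+\ln\sqrt{k-1}.$$
This is the entropy power inequality for i.i.d. summands, so any proof for general densities must use or reprove it.

### 5.2. A Bound That Only Counts

The weights can be bounded below using only the sizes of the subsets. Define
$$s=\min\big(\max_j|B_j|,\ t+1\big),\qquad D=\max_i\tfrac12\ln(2\pi e\operatorname{Var}x_i)-h.$$
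Then $D\ge0$, and $D=0$ in the normal model.

**Theorem 4.** *(a) In the model of Section 3.1, inequality (2) holds for all disjoint independent subsets $B_1,\dots,B_k$, $k\ge2$, with*
$$\lambda=\frac{(s-1)\,(D+\ln\sqrt s)}{h}.$$

*(b) If a function $\lambda(s)$ makes (2) valid for all instances with i.i.d. standard normal data, then $\lambda(s)\ge(1-o(1))\,s\ln s/(2h)$ as $s\to\infty$.*

The proof is in Appendix D. Part (a) rests on the fact that a nonzero integer determinant has absolute value at least 1. Part (b) uses the matrices of Alon and Vũ.

### 5.3. Reduction to Exact Disclosure

The other main ingredient of [1], its Theorem 2, is correct. Witnesses turn the intuition offered there into a complete proof.

Given $B$, restrict the history and the query to $B$. Replace each $x_i$ by a sum $x_i^1+x_i^2$ of two new points, and add a fresh point $x_\infty$ to the query.

**Proposition 1.** *For data ranging over $\mathbb R$, the set $B$ is independent if and only if the answers in the new system, including that of the new query, determine no data point.*

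*Proof.* A point is undetermined exactly when some change that preserves all answers alters it. The change $(+1,-1)$ on $(x_i^1,x_i^2)$ always preserves them, so only $x_\infty$ is in question. A change $(u^1,u^2)$, combined with lowering $x_\infty$ by 1, preserves all answers exactly when the restriction of $u^1+u^2$ to $B$ is a witness for $B$. ∎

## CHAPTER 6. FINAL REMARKS

The Counting Bound fails because independent subsets can have very small weight even when the history reveals little about any single point. Weighting the subsets gives a valid bound with a short proof. Summing (4) over the answered queries gives a valid running total for SUM queries. In the normal model, an auditor can also compute $l_p$ exactly from (1).

Our positive entropy bounds cover independent continuous data. We make no claim about discrete data, MIN and MAX queries, or the query availability of a corrected auditor.

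## APPENDIX A. PROOF OF LEMMA 1

A vector lies in $\ker A$ exactly when its block sums form a multiple of $z$. Hence $\ker A$ is the orthogonal sum of three spaces:

1. the line spanned by the coordinate vector of $x_0$;
2. the vectors supported on the blocks that sum to zero on each block;
3. the line spanned by the vector $v$ that equals $z_a/m_a$ on $Y_a$ and 0 at $x_0$.

Note that $\|v\|^2=E$. Let $P$ project onto $\ker A$. For $x_i\in Y_a$, the second and third spaces give
$$\|Pe_i\|^2=1-\frac1{m_a}+\frac{z_a^2}{m_a^2E}\ge\frac12.$$
With (1), this yields the formula for $I(x_i;Q)$ and the bound on $l_p(Q)$. Also $I(x_0;Q)=0$, since $Q$ does not involve $x_0$.

The coefficient vector $c$ of $q_1$ is constant on each block, so it is orthogonal to the second space. Since $c\cdot v=(Mz)_1=1$, we get $\|Pc\|^2=1+1/E$. Conditioning also on $x_0$ removes the first space and leaves $1/E$. By (1),
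$$I(x_0;Q,q_1)=I(x_0;q_1\mid Q)=\tfrac12\ln\frac{1+1/E}{1/E}=\tfrac12\ln(1+E).\qquad∎$$

## APPENDIX B. PROOF OF THEOREM 2

Take $m_a=2^aT^2$, $q_1=x_0+y_1$, and
$$q_j=y_j+y_{j-1}+y_{j-3}+y_{j-5}+\cdots\qquad(2\le j\le T),$$
where only positive indices occur. The matrix $M$ is unit lower triangular. Issue the queries in the order $q_T,\dots,q_1$, and scan the points in the order $x_0,Y_1,\dots,Y_T$. Note that $m_j\le|q_j|\le m_a$ for all $a>j$.

*The greedy search returns $k=|q_j|$ for $q_j$.* The history is then $q_{j+1},\dots,q_T$. It is unit triangular in the blocks $Y_a$ with $a>j$, and $q_j$ does not involve these blocks. So a set that meets all of them is independent if and only if it contains a point of $q_j$: put 1 on that point and solve the triangular system.

Consequently, as long as each of these blocks has an unused point, a scan keeps exactly one point of $q_j$. The resulting minimal subset has at most one point in each block, because points of a block occur in the same queries. Since $m_a\ge|q_j|$ for $a>j$, the search succeeds exactly $|q_j|$ times.

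*Every query is answered.* The total only increases. Using (3) and $\ln\frac r{r-1}\le\frac2r$ for $r\ge2$, its final value satisfies
$$\Lambda=\sum_{j=1}^T2^{j-1}\ln\frac{|q_j|}{|q_j|-1}\le\sum_{j=1}^T\frac{2^j}{m_j}=\frac1T.$$
This is below $2hl_0$ for large $T$.

*The disclosure is unbounded.* The vector $z$ begins $1,-1,1$. For $j\ge4$ we have $q_j-q_{j-2}=y_j+y_{j-1}-y_{j-2}$, so $z_j=z_{j-2}-z_{j-1}$. Hence $|z_T|$ is the Fibonacci number $F_{T-1}$, and
$$E\ge\frac{F_{T-1}^2}{2^TT^2}\to\infty,$$
because $\big((1+\sqrt5)/2\big)^2>2$. By Lemma 1, the final disclosure is at least $\ln(1+E)/(2h)$. ∎

## APPENDIX C. PROOF OF LEMMA 2 IN THE GENERAL MODEL

We use the entropy power inequality ([7], Theorem 17.7.3): independent real random variables $S_j$ with densities and finite variances satisfy
$$H\Big(\sum_jS_j\Big)\ge\tfrac12\ln\sum_je^{2H(S_j)}.$$

For $j\in J$, put $S_j=c_{B_j}\cdot x_{B_j}$ and $W_j=A_{B_j}x_{B_j}$, and let $W=(W_j)_{j\in J}$. Let $Z$ consist of the points outside these subsets. The pairs $(S_j,W_j)$ and the vector $Z$ are mutually independent.

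The pair $(W,Z)$ determines both $Q$ and $x_i$, and $q-\sum_jS_j$ is a function of $Z$. Therefore
$$H(q\mid Q,x_i)\ge H(q\mid W,Z)=H\Big(\sum_jS_j\,\Big|\,W\Big).$$

Given $W$, the $S_j$ are independent, and the law of $S_j$ depends only on $W_j$. Almost surely this law has finite variance. It also has a density, because the existence of a witness places $c_{B_j}$ outside the row space of $A_{B_j}$.

Apply the entropy power inequality for each value of $W$, and average. The function $(a_j)\mapsto\frac12\ln\sum_je^{2a_j}$ is convex, so Jensen's inequality gives
$$H\Big(\sum_jS_j\,\Big|\,W\Big)\ge\tfrac12\ln\sum_je^{2H(S_j\mid W_j)}.$$
Finally, $H(S_j\mid W_j)=H(q\mid Q,X\setminus B_j)=h+\frac12\ln w(B_j)$. ∎

## APPENDIX D. PROOF OF THEOREM 4

*(a)* Shrink each $B_j$ to a minimal independent subset. This does not change $k$. Let $B$ be one of the resulting sets, with $r$ points and witness $u$.

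No nonzero $v$ supported on $B$ satisfies both $Av=0$ and $c\cdot v=0$. Otherwise some $u-\alpha v$ would be a witness vanishing at a point of $B$, contrary to minimality. Thus $A_B$ and $c_B$ together have rank $r$. Since $c_B$ is outside the row space of $A_B$, the matrix $A_B$ has rank $r-1$. In particular $r\le t+1$, and so $r\le s$.

Let $R$ consist of $r-1$ rows that span the rows of $A_B$, and append $c_B$ to form a square matrix $G$. It is an invertible integer matrix, so
$$H(Gx_B)=\sum_{x_i\in B}H(x_i)+\ln|\det G|\ge rh.$$
Each coordinate of $Rx_B$ is a sum of at most $r$ independent points. The normal law maximizes entropy for a given variance, so each coordinate has entropy at most $h+D+\ln\sqrt r$. By subadditivity,
$$H(q\mid Q,X\setminus B)=H(Gx_B)-H(Rx_B)\ge h-(r-1)(D+\ln\sqrt r)\ge(1-\lambda)h.$$
Corollary 1 now applies.

*(b)* Alon and Vũ [11] proved that the largest absolute value of an entry in the inverse of an invertible $s\times s$ matrix with 0/1 entries is $\chi(s)=s^{(1/2+o(1))s}$. Take an extremal matrix $M$, and permute its rows so that this entry lies in the first column of $M^{-1}$.

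Use the construction of Section 4.1 with $T=s$ and all $m_a=2$. Then $E\ge\chi(s)^2/2$ and $|q_1|\le2s+1$. Let $B_1=\{x_0\}$, and let $B_2$ contain one point of each block, so that $z$ is a witness for $B_2$. These are $k=2$ disjoint independent subsets, and the size parameter of Section 5.2 equals $s$. Lemma 1 and (3) give
$$\ln\frac{1+E}2\le2h\,l_p(q_1\mid Q)\le\ln(2s+1)+2h\lambda(s).$$
Hence $2h\lambda(s)\ge2\ln\chi(s)-\ln(8s+4)=(1+o(1))\,s\ln s$. ∎

## REFERENCES

[1] M. Motgi. *Query Auditing Against Partial Disclosure.* M.S. thesis, University of Texas at Arlington, 2009.

[2] F. Y. Chin and G. Ozsoyoglu. Auditing and inference control in statistical databases. IEEE Transactions on Software Engineering, 8(6), 1982, pp. 574–582.

[3] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. PODS, 2005, pp. 118–127.

[4] S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani. Towards robustness in query auditing. VLDB, 2006, pp. 151–162.

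[5] N. Zhang and W. Zhao. Privacy-preserving OLAP: an information-theoretic approach. IEEE Transactions on Knowledge and Data Engineering, 23(1), 2011.

[6] A. Baccarini, M. Blanton, and S. Zou. Understanding information disclosure from secure computation output: a study of average salary computation. arXiv:2209.10457, 2022.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[8] G. De Palma and D. Trevisan. The conditional entropy power inequality for bosonic quantum systems. arXiv:1706.00440, 2017.

[9] R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. Linear Algebra and its Applications, 62, 1984, pp. 113–137.

[10] M. Farber and A. Berman. A contribution to the connections between Fibonacci numbers and matrix theory. Involve, 8(3), 2015, pp. 491–501.

[11] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. Journal of Combinatorial Theory, Series A, 79, 1997, pp. 133–160.
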